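# Acceleration between Quasi-strong Convexity and the Polyak–Łojasiewicz Inequality by ODE Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-strong convexity compares the gradient with the vector field $x-x^*$. Allowing an arbitrary field in its place gives the Polyak–Łojasiewicz (PL) inequality, under which acceleration is impossible. We show that the transition is governed by the one-sided Lipschitz constant $\Lambda$ of the field. For condition number $Q$, a discretization of the heavy-ball ODE reaches accuracy $\epsilon$ with $O(\sqrt{\Lambda Q}\log(1/\epsilon))$ batches of parallel queries, and no randomized algorithm can use fewer. If the field is Lipschitz up to the gradient of a concave function, the same number of single queries suffices. Without that condition, $O(\Lambda^{1/3}Q^{2/3}\log(1/\epsilon))$ single queries suffice. We also obtain the optimal complexity of weakly convex PL problems.

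## I. Introduction

We consider first order algorithms for
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
started at a point $x_0$. Write $f^*=\inf f$, $\Delta=f(x_0)-f^*$ and $\Omega=\{x: f(x)-f^*\le2\Delta\}$. We make the following assumptions.

**Assumption 1.** $f^*$ is finite and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** There are $\mu>0$, $\Lambda\ge1$ and a *guiding field* $\xi:\Omega\to\mathbb R^d$ such that for all $x,y\in\Omega$,
$$f^*\ge f(x)-\langle\nabla f(x),\xi(x)\rangle+\tfrac\mu2\|\xi(x)\|^2,\tag{2}$$
$$\langle\xi(x)-\xi(y),x-y\rangle\le\Lambda\|x-y\|^2.\tag{3}$$

The algorithms do not have access to $\xi$. Set $Q=L/\mu$.

For $\xi(x)=x-x^*$ we have $\Lambda=1$, and (2) is quasi-strong convexity. In this setting Zhang, Sra and Jadbabaie [1] obtained local acceleration by discretizing the heavy-ball ODE. On the other hand, optimizing over the vector $\xi(x)$ turns (2) into the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$. The optimal field is $\nabla f/\mu$, which has $\Lambda=Q$. For PL functions, the $O(Q\log(1/\epsilon))$ bound of gradient descent cannot be improved [4].

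Thus one inequality describes both a class that admits acceleration and a class that does not. We ask what the heavy-ball argument really uses about the field $x-x^*$, and how the complexity changes as that property degrades.

The argument uses only (3). Over the range $1\le\Lambda\le Q$, we show that the number of sequential batches of queries needed is of order
$$\sqrt{\Lambda Q}\,\log(1/\epsilon).$$
The batches can be replaced by single queries under one more assumption.

**Assumption 3.** $\xi=\zeta+\sigma$, where $\zeta$ is $\Lambda$-Lipschitz on $\Omega$ and $\sigma(x)$ is a supergradient at $x$ of a concave function $\psi:\mathbb R^d\to\mathbb R$.

Assumption 3 implies (3). It restricts the rotation of the field, whereas (3) is unaffected by adding any skew-symmetric linear map to $\xi$. The precise statements are Theorems 3 and 4.

## II. Related work

Quasi-strong convexity was introduced in [2], and the heavy-ball ODE was analyzed under it in [1], [5]. Assuming bounded higher derivatives, [1] proves a local bound of order $Q^{(s+3)/(2s+2)}\log(1/\epsilon)$ for Runge–Kutta methods of order $s$. Hinder, Sidford and Sohoni [6] obtained global acceleration, up to a logarithmic line search, for the larger class of quasar-convex functions. Wang and Wibisono [7] removed the line search with the continuized method of [8]. These results use a multiple of $x-x^*$ as the field. When the quasar parameter is small, their dependence on it is better than what follows from our general bound.

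Several works change the geometry. Gupta and Wojtowytsch [9] let the field point away from the nearest point of a manifold of minimizers. Their discrete result requires an affine projection and small negative curvature. Hermant [10] combines the PL inequality with a bound on the angle between $\nabla f(x)$ and $x-x^*$. Convexity after a change of variables is studied in [11], and a locally near-affine version in [12]. For $\rho$-weakly convex functions with PL constant $\nu$, accelerated proximal steps as in [13] give $\sqrt{L\rho}/\nu$ up to logarithms. We know of no earlier result under (2)–(3) alone, and of no matching lower bound for $\nu\ll\rho\ll L$.

Our upper bounds rest on the virial identity of classical mechanics. Restarted frictionless dynamics were used for convex optimization in [18]. Integrator (B) below is a variant of the randomized integrators in [16], [17], and integrator (C) is the continuized method without friction. Parallel Picard iteration is classical; see [17] for its use in sampling. Our lower bound combines the wide nonconvex chains of [6], [14] with geometric weights as in [4], and with the flat zones and random rotations of [15].

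## III. Preliminaries

A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *batch* is a set of queries chosen before any of them is answered. The letter $c$ denotes positive absolute constants that may change from line to line.

### A. Guiding fields

We first list some sources of guiding fields.

Let $\pi(x)$ be any nearest point of the solution set $X^*$. Then $x-\pi(x)$ satisfies Assumption 3 with $\Lambda=1$, because $-\pi(x)$ is a supergradient of $\inf_{p\in X^*}(\frac12\|p\|^2-\langle x,p\rangle)$.

Let $f=F\circ\Psi$, where $F$ is quasi-strongly convex with minimizer $u^*$ and $\Psi$ is a $C^2$ diffeomorphism. Then $D\Psi(x)^{-1}(\Psi(x)-u^*)$ is a Lipschitz guiding field on the compact set $\Omega$.

A third source is *$\rho$-weak convexity*, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex.

**Lemma 1.** Let $f$ be $\rho$-weakly convex and satisfy $\|\nabla f\|^2\ge2\nu(f-f^*)$, with $\nu\le\rho$. Then $f$ has a $\Lambda$-Lipschitz guiding field on $\mathbb R^d$, with $\mu=\nu/7$ and $\Lambda=7\rho/\nu$.

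*Proof.* Let $p(x)$ minimize $f+\rho\|\cdot-x\|^2$, and put $w=x-p$. Then $\nabla f(p)=2\rho w$. For two points, weak convexity gives $2\langle w-w',p-p'\rangle\ge-\|p-p'\|^2$. Hence $\|w-w'\|\le\|x-x'\|$.

Let $I=\langle\nabla f(x),w\rangle$. Weak convexity gives $I\ge\rho\|w\|^2$ and
$$f(x)-f(p)\le I+\tfrac\rho2\|w\|^2\le\tfrac32I.$$
The PL inequality gives $f(p)-f^*\le2\rho^2\|w\|^2/\nu\le2\rho I/\nu$. Therefore $f(x)-f^*\le\frac{7\rho}{2\nu}I$.

Take $\xi=\frac{7\rho}\nu w$. One half of $\langle\nabla f,\xi\rangle$ bounds $f-f^*$, and the other half is at least $\frac\nu{14}\|\xi\|^2$. ∎

### B. Integrators

We use three integrators for $\dot x=v$, $\dot v=-\nabla f(x)$, each with an integer parameter $N\ge1$. One step from $(x,v)$ sets
$$y=x+sv,\qquad v^+=v-a\nabla f(y),$$
with the following choices.

- **(A) Symplectic Euler.** $s=a=N^{-1/2}$ and $x^+=y$.
- **(B) Randomized leapfrog.** $a$ is exponential with mean $N^{-1/4}$, $s$ is uniform on $[0,a]$, and $x^+=y+(a-s)v^+$.
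- **(C) Continuized step.** $a=1$, $s$ is exponential with mean $1$, and $x^+=y-\nabla f(y)$.

Random choices are independent across steps. Under (A) and (B) the position moves only along the current velocity. For this reason, (3) will suffice for them.

Write $H(x,v)=f(x)-f^*+\frac12\|v\|^2$ for the energy.

## IV. Main results

### A. Algorithm

In place of friction, we stop the ball every $N$ steps.

**Algorithm 1.** Replace $f$ by $f/L$. Repeat the following *epoch* $M$ times and return $x_0$.

1. Compute $N$ steps $(x_k,v_k)$ of the integrator from $(x_0,0)$.
2. Set $z_k=x_k-\nabla f(x_k)$ for $0\le k\le N$.
3. Replace $x_0$ by the $z_k$ of least function value.

For (A), step 1 is carried out in parallel. Starting from $x_k^{(0)}=x_0$, we perform $\lceil2\sqrt N\rceil+2$ sweeps
$$x_k^{(i+1)}=x_0-\frac1N\sum_{j=1}^{k-1}(k-j)\nabla f(x_j^{(i)}),\qquad 0\le k\le N,\tag{4}$$
and use the result in place of $x_k$. Each sweep is one batch.

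### B. Convergence analysis

We begin in continuous time. The Lyapunov function of [1] contains the cross term $\langle\dot x,x-x^*\rangle$, and we replace it by $\langle\dot x,\xi(x)\rangle$.

**Lemma 2.** Let Assumptions 1 and 2 hold with a $C^1$ field, and let $\gamma=\sqrt{\Lambda\mu}$. Along the solution of $\ddot x+\gamma\dot x+\nabla f(x)=0$ started at rest at $x_0$,
$$H(t+2\pi/\gamma)\le\left(1+\tfrac1{2\Lambda}\right)^{-1}H(t).$$

*Proof.* Put $v=\dot x$. Since $\dot H=-\gamma\|v\|^2$, the trajectory stays in $\Omega$. Let $W=\langle v,\xi\rangle$. By (2), (3) and $|\gamma W|\le\frac\mu4\|\xi\|^2+\Lambda\|v\|^2$,
$$\dot W\le2\Lambda\|v\|^2-(f-f^*)-\tfrac\mu4\|\xi\|^2.$$
Multiply by $w(\tau)=\sin^2(\gamma(\tau-t)/2)$ and integrate by parts over $[t,t+2\pi/\gamma]$. We have $|\dot wW|\le\frac\mu4w\|\xi\|^2+\Lambda\|v\|^2$, so $\int wH\le\frac72\Lambda\int\|v\|^2$. As $H$ is nonincreasing, this gives
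$$\pi H(t+2\pi/\gamma)\le\tfrac72\Lambda\,\big(H(t)-H(t+2\pi/\gamma)\big).\qquad∎$$

The flow therefore converges at a rate of order $\sqrt{\mu/\Lambda}$. If one query could simulate time $1/\sqrt L$, the complexity would be $\sqrt{\Lambda Q}\log(1/\epsilon)$. The next theorem achieves this without any differentiability of $\xi$.

**Theorem 3.** Let Assumptions 1 and 2 hold with $1\le\Lambda\le Q$, and let $0<\epsilon\le\frac12$. For a suitable $M=O(\Lambda\log(1/\epsilon))$, Algorithm 1 returns $\hat x$ with $\mathbb E f(\hat x)-f^*\le\epsilon\Delta$ in each of the following cases.

- (a) With (A) and $N=\lceil Q/\Lambda\rceil$. The method is deterministic and uses $O(\sqrt{\Lambda Q}\log(1/\epsilon))$ batches of at most $N+1$ queries.
- (b) With (B) and $N=\lceil(Q/\Lambda)^{2/3}\rceil$. The method uses $O(\Lambda^{1/3}Q^{2/3}\log(1/\epsilon))$ queries.
- (c) With (C) and $N=\lceil(Q/\Lambda)^{1/2}\rceil$, if Assumption 3 also holds. The method uses $O(\sqrt{\Lambda Q}\log(1/\epsilon))$ queries.

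**Theorem 4.** There is an absolute constant $C$ with the following property. Let $C\nu\le\rho\le L$. Consider any randomized algorithm that starts at $0$ and makes $K$ batches of at most $P$ queries. In a sufficiently large dimension there is an $L$-smooth, $\rho$-weakly convex $f$ with $\|\nabla f\|^2\ge2\nu(f-f^*)$ everywhere, for which the output satisfies
$$f(\hat x)-f^*\ge\frac\Delta{20}\exp\left(-\frac{CK\nu}{\sqrt{L\rho}}\right)$$
with probability at least $3/4$.

Two consequences follow.

First, take $\nu=7\mu$ and $\rho=\Lambda\mu$. By Lemma 1, the hard function satisfies Assumptions 2 and 3. So parts (a) and (c) of Theorem 3 are optimal up to absolute constants whenever $7C\le\Lambda\le Q$ and $\epsilon\le10^{-3}$. For bounded $\Lambda$, part (c) matches the classical bound for strongly convex functions [19].

Second, Lemma 1 and the two theorems show that the randomized query complexity of $\rho$-weakly convex PL problems is
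$$\Theta\!\left(\frac{\sqrt{L\rho}}\nu\log\frac1\epsilon\right)\qquad(C\nu\le\rho\le L,\ \epsilon\le10^{-3}).$$

### C. Proof of Theorem 3

The idea is to bound the speed of the ball from both sides. The virial inequality forces the speed to become large. Since the energy is nearly conserved, this can happen only if the objective decreases.

Normalize $L=1$ and $f^*=0$, so that $\mu=1/Q$. Function values do not increase between epochs, so the assumptions hold at the start of each one. Consider one epoch with initial gap $\Delta>0$.

Let $x_k,v_k,y_k,s_k,a_k$ be the exact quantities of the integrator, and let $g_k=\nabla f(y_k)$. Thus $y_k=x_{k-1}+s_kv_{k-1}$ and $v_k=v_{k-1}-a_kg_k$. Define
$$G=f(x_0)-\min_{0\le k\le N}\left(f(x_k)-\tfrac14\|\nabla f(x_k)\|^2\right),\qquad D=\mathbb EG,$$
$$V=\max_k\|v_k\|,\qquad T=\sum_{k=1}^Na_k.$$
Under (B) and (C), the descent inequality shows that the epoch lowers $f$ by at least $G$. Under (A) it lowers $f$ by at least $G/2$, by Lemma 8. It therefore suffices to prove
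$$D\ge\Delta/(c\Lambda).\tag{5}$$
Indeed, each epoch then multiplies the expected gap by at most $1-1/(c\Lambda)$. An epoch costs $O(\sqrt N)$ batches under (A), and $O(N)$ queries otherwise.

By Lemma 6, with probability at least $2/3$,
$$\|v_k\|^2+\|\nabla f(x_k)\|^2+|f(x_k)-\Delta|\le cD\quad\text{for all }k.\tag{6}$$
We also need the following bounds on the step lengths, which hold with probability at least $4/5$.

- Under (B), $\max_ka_k\le10$ and $T\ge N^{3/4}/40$. The first fails with probability at most $N\,\mathbb Ea_1^4/10^4=24/10^4$. The second holds if at most half of the $a_k$ are below $N^{-1/4}/20$, which has probability at least $9/10$ by Markov's inequality.
- Under (C), $\sum_ks_k\le10N$, again by Markov's inequality.

Fix an outcome on which (6) and these bounds hold. In all three cases, $T^2\ge Q/(1600\Lambda)$.

Each $y_k$ lies within $c\sqrt D$ of an iterate. Under (A) and (B) this is $x_{k-1}$. Under (C) it is $x_k$, since $\|g_k\|\le2V$. By (6) and smoothness, $|f(y_k)-\Delta|\le cD$.

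If this last bound exceeds $\Delta/2$, then (5) holds because $\Lambda\ge1$. Otherwise all $y_k$ lie in $\Omega$ and satisfy $f(y_k)\ge\Delta/2$. Lemma 7 applies with $\beta\le12T$ and gives
$$\Delta/2\le V^2\left(6Q/T^2+36\Lambda\right)\le c\Lambda D.\qquad∎$$

### D. Technical lemmas

We keep the normalization and notation of the previous subsection. Let $Z(x,v)=\|\nabla f(x)\|^2+\|v\|^2$. The first lemma bounds the energy error of one step.

**Lemma 5.** For each integrator there is a function $\mathcal C(x,v)\ge0$ with $\mathcal C(x,0)\le\frac12\|\nabla f(x)\|^2$ such that $\mathcal E=H+\mathcal C$ satisfies
$$\mathbb E\,\mathcal E(x^+,v^+)\le\mathcal E(x,v)+\frac{c_0}NZ(x,v),$$
where $c_0$ is an absolute constant.

*Proof.* For (A), take $\mathcal C=0$. Smoothness gives $f(y)\le f(x)+a\langle\nabla f(y),v\rangle+\frac{a^2}2\|v\|^2$. So $H$ increases by at most
$$\tfrac{a^2}2\left(\|v\|^2+\|\nabla f(y)\|^2\right)\le\tfrac3{2N}Z.$$

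For (C), take $\mathcal C=0$ and let $\phi(t)=f(x+tv)$. The descent inequality gives
$$H(x^+,v^+)\le\phi(s)-\phi'(s)+\tfrac12\|v\|^2.$$
Integration by parts against $e^{-s}$ shows that $\mathbb E[\phi(s)-\phi'(s)]=\phi(0)$.

For (B), put $h=N^{-1/4}$, $b=a-s$, $g(t)=\nabla f(x+tv)$ and $\Gamma(t)=\frac12\|g(t)\|^2$. Let $\omega$ be an independent random variable with density $h^{-2}te^{-t/h}$, and define
$$\mathcal C(x,v)=h^2\,\mathbb E\,\Gamma(\omega).$$
We have $x^+=x+av-ab\,g(s)$. Expand $f$ at $x+av$, and use
$$-\langle g(a),g(s)\rangle\le-\Gamma(a)-\Gamma(s)+\tfrac12b^2\|v\|^2.$$
This gives
$$\begin{aligned}H(x^+,v^+)-H(x,v)\le{}&\big[f(x+av)-f(x)-a\langle g(s),v\rangle\big]\\&+as\,\Gamma(s)-ab\,\Gamma(a)\\&+\tfrac12ab^3\|v\|^2+a^2b^2\,\Gamma(s).\end{aligned}$$
The bracket has mean zero given $a$. Since $\|g(t)\|\le\|g(0)\|+t\|v\|$ and $h\le1$, the last line has mean at most $ch^4Z$. The two middle terms have means
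$$\mathbb E[as\,\Gamma(s)]=\int_0^\infty te^{-t/h}\Gamma(t)\,dt=\mathcal C(x,v),$$
$$\mathbb E[ab\,\Gamma(a)]=\int_0^\infty\frac{t^2}{2h}e^{-t/h}\Gamma(t)\,dt=h^2\,\mathbb E\,\Gamma(a+\omega).$$
The last equality holds because $a+\omega$ has density $t^2e^{-t/h}/(2h^3)$.

Finally, $x^++\omega v^+$ is at distance $\delta=a(b+\omega)\|g(s)\|$ from $x+(a+\omega)v$. Hence
$$\begin{aligned}\mathbb E\,\mathcal C(x^+,v^+)&\le h^2\,\mathbb E\left[\Gamma(a+\omega)+\delta\|g(a+\omega)\|+\tfrac12\delta^2\right]\\&\le h^2\,\mathbb E\,\Gamma(a+\omega)+ch^4Z.\end{aligned}$$
Adding the estimates cancels $\mathbb E\,\Gamma(a+\omega)$, and $h^4=1/N$. ∎

Next we sum this error over an epoch.

**Lemma 6.** Inequality (6) holds with probability at least $2/3$.

*Proof.* Let $Z_k=Z(x_k,v_k)$ and $U_k=\mathcal E(x_k,v_k)-\Delta$. By the definition of $G$,
$$U_k\ge\tfrac14Z_k-G,\qquad-G\le f(x_k)-\Delta\le U_k,\qquad U_0\le2G.$$
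As $U_0$ is deterministic, $U_0\le2D$. Lemma 5 now gives
$$\mathbb EU_{k+1}+D\le(1+4c_0/N)(\mathbb EU_k+D).$$
Therefore $\mathbb EZ_k\le cD$ for all $k\le N$.

Put $S_k=\frac{c_0}N\sum_{j<k}Z_j$, so that $\mathbb ES_N\le cD$. The process $U_k-S_k$ is a supermartingale, and its final value is at least $-G-S_N$. The maximal inequality gives
$$\lambda\,\mathbb P\Big(\max_k(U_k-S_k)\ge\lambda\Big)\le U_0+\mathbb E(G+S_N)\le cD.$$
Combine this with Markov's inequality for $G$ and $S_N$. With probability at least $2/3$, the quantities $G$, $S_N$ and $\max_kU_k$ are all at most $cD$. The first display of the proof then gives (6). ∎

The guiding field enters only through the next lemma, which holds for every outcome.

**Lemma 7.** Suppose $y_1,\dots,y_N\in\Omega$. Let $\beta=T$ for (A) and (B). For (C), let Assumption 3 hold and let $\beta=2N+\sum_ks_k$. Then
$$\min_kf(y_k)\le V^2\left(\frac{6Q}{T^2}+\frac{3\Lambda\beta}T\right).$$

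*Proof.* Write $\xi_k=\xi(y_k)$. We first show that for every $k$,
$$\sum_{j\le k}a_j\langle g_j,\xi_j\rangle\le-\langle v_k,\xi_k\rangle+\Lambda\beta V^2.\tag{7}$$
For any vectors $u_j$, summation by parts gives
$$\sum_{j\le k}a_j\langle g_j,u_j\rangle=-\langle v_k,u_k\rangle+\sum_{j<k}\langle v_j,u_{j+1}-u_j\rangle.\tag{8}$$

Under (A) and (B), we have $y_{j+1}-y_j=(a_j-s_j+s_{j+1})v_j$. These coefficients are nonnegative and sum to at most $T$. So (3) and (8) give (7).

Under (C), we have $\|y_{j+1}-y_j\|\le(2+s_{j+1})V$. So (8) gives (7) with $\zeta$ in place of $\xi$. To treat $\sigma_j=\sigma(y_j)$, put $\chi_j=\psi(x_j)-\psi(x_j-v_j)$, with $\chi_0=0$. Concavity along the line through $x_{j-1}$ in direction $v_{j-1}$ gives
$$\langle\sigma_j,v_{j-1}\rangle\le\psi(y_j)-\psi(y_j-v_{j-1})\le\chi_{j-1}.$$
Also $x_j-v_j=y_j-v_{j-1}$ and $\psi(x_j)\le\psi(y_j)-\langle\sigma_j,g_j\rangle$. Hence $\chi_j\le\chi_{j-1}-\langle\sigma_j,g_j\rangle$, and
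$$\sum_{j\le k}\langle g_j,\sigma_j\rangle\le-\chi_{k-1}+\langle g_k,\sigma_k\rangle\le-\langle v_k,\sigma_k\rangle.$$
Adding the two parts proves (7).

Now let $w_k=(a_k+\dots+a_N)^2$ and $w_{N+1}=0$. Multiply (7) by $w_k-w_{k+1}$, which is at most $2a_k\sqrt{w_k}$, and sum over $k$. By (2),
$$\sum_ka_kw_k\left(f(y_k)+\tfrac\mu2\|\xi_k\|^2\right)\le\sum_k2a_k\sqrt{w_k}\,V\|\xi_k\|+\Lambda\beta V^2T^2.$$
The lemma follows from $2\sqrt{w_k}\,V\|\xi_k\|\le\frac\mu2w_k\|\xi_k\|^2+2QV^2$ and $\sum_ka_kw_k\ge T^3/3$. ∎

It remains to justify the parallel implementation.

**Lemma 8.** Under (A), an epoch computed by (4) lowers $f$ by at least $G/2$.

*Proof.* Put $h=N^{-1/2}$. The exact iterates form a fixed point of (4). In the norm $\max_ke^{-2kh}\|x_k\|$, this map has Lipschitz constant at most
$$h^2\sum_{l\ge1}le^{-2lh}=\frac{h^2}{4\sinh^2h}\le\frac14.$$
The first sweep moves $x_k$ by at most $\frac12(kh)^2\|\nabla f(x_0)\|$. So the initial error in this norm is at most $\|\nabla f(x_0)\|$. After $\lceil2\sqrt N\rceil+2$ sweeps, the computed points $\tilde x_k$ are within $\delta=\|\nabla f(x_0)\|/16$ of $x_k$. By smoothness,
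$$\begin{aligned}f(\tilde x_k)-\tfrac12\|\nabla f(\tilde x_k)\|^2&\le f(x_k)-\tfrac12\|\nabla f(x_k)\|^2+2\delta\|\nabla f(x_k)\|+\tfrac12\delta^2\\&\le f(x_k)-\tfrac14\|\nabla f(x_k)\|^2+\tfrac92\delta^2.\end{aligned}$$
The decrease is thus at least $G-\frac92\delta^2$. From $k=0$, it is also at least $\frac12\|\nabla f(x_0)\|^2\ge\frac92\delta^2$. Averaging the two bounds proves the claim. ∎

### E. Proof of Theorem 4

Fix integers $1\le m\le n$, and put
$$q=e^{-1/n},\qquad\tau=\frac1{8m},\qquad J=2(m+K).$$
Let $p(t)=\operatorname{sign}(t)(|t|-\tau)_+$. For $i\le m$, let $\varphi_i(t)=t^2/2$. For $i>m$, let $\varphi_i(0)=0$ and
$$\varphi_i'(t)=\begin{cases}t,&t\le3/8,\\(|t-1|-1/4)_+,&t\ge3/8.\end{cases}$$
Every $\varphi_i'$ is $1$-Lipschitz, and $0\le\varphi_i(t)\le t^2/2$. For $i>m$, the function $\varphi_i$ equals $9/64$ on $[3/4,5/4]$. Moreover,
$$t\varphi_i'(t)\ge0,\qquad t^2\le3t\varphi_i'(t)+4\cdot\mathbf 1\{i>m,\ t>3/8\}.\tag{9}$$

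For $u\in\mathbb R^J$, set $e_i=1-q^{-i/2}u_i$, $p_1=0$ and $p_i=p(e_i-e_{i-1})$ for $i\ge2$. Define
$$\Phi(u)=\sum_{i=1}^Jq^i\left(\tfrac12p_i^2+m^{-2}\varphi_i(e_i)\right).$$
Since $q^i(e_i-e_{i-1})^2=(u_i-q^{1/2}u_{i-1})^2$, the function $\Phi$ is $5$-smooth and $m^{-2}$-weakly convex. It attains its minimum $0$ at $u^*=(q^{i/2})_i$.

**Lemma 9.** For all $u$, we have $\Phi(u)\le cnm\|\nabla\Phi(u)\|^2$ and $\langle\nabla\Phi(u),u-u^*\rangle\ge0$.

*Proof.* Let $R=\|\nabla\Phi(u)\|$. Let $j$ be the first index above $m$ with $e_j>3/8$. If there is none, set $j=\infty$ and $q^j=0$. For $0\le\eta\le\frac12$, put $\theta_i=e^{-\eta(i-j)_+}$ and
$$A=\sum_iq^i\theta_i\left(\tfrac12p_i^2+m^{-2}e_i\varphi_i'(e_i)\right),\qquad Y=\sum_iq^i\theta_ie_i^2.$$
We have $p_i(e_i-e_{i-1})\ge p_i^2$, $0\le\theta_{i-1}-\theta_i\le\eta\theta_{i-1}$ and $\theta_{i-1}\le2\theta_i$. Hence
$$p_i(\theta_ie_i-\theta_{i-1}e_{i-1})\ge\theta_{i-1}\left(p_i^2-\eta|p_ie_i|\right)\ge\theta_i\left(\tfrac12p_i^2-\eta^2e_i^2\right).$$
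Differentiate $\Phi$ in the direction that changes $e_i$ at rate $\theta_ie_i$. In the variables $u$, this direction has norm at most $\sqrt Y$. Together with (9), we obtain
$$A-\eta^2Y\le R\sqrt Y,\qquad Y\le3m^2A+4\sum_{i\ge j}q^i\theta_i.\tag{10}$$
For $\eta=0$ the direction is $u-u^*$ and the derivative is at least $A\ge0$. This proves the second claim.

Suppose $j<\infty$. We claim that $A\ge q^j/(128m)$. Each of the $m$ indices $i$ preceding $j$ has $\varphi_i'(e_i)=e_i$.

- If all of them have $e_i\ge1/8$, their terms $m^{-2}e_i^2$ give the claim.
- Otherwise $e_j-e_i>1/4$ for one of them. Then $\sum_{l=i+1}^j|p_l|\ge\frac14-m\tau=\frac18$, and Cauchy–Schwarz gives the claim.

Take $\eta=1/(\kappa m)$ with $\kappa=2^{12}$. The sum in (10) is at most $2q^j/\eta$, so $Y\le(3+1024\kappa)m^2A$. This implies $\eta^2Y\le A/2$. By (10), $A\le cm^2R^2$. Therefore
$$q^j\le cm^3R^2,$$
which is also true when $j=\infty$.

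Now take $\eta=0$. Then (10) gives
$$Y\le3m^2R\sqrt Y+8nq^j\le\tfrac12Y+cnm^3R^2.$$
So $Y\le cnm^3R^2$ and $A\le R\sqrt Y\le cnmR^2$. Finally, $\Phi\le A+Y/(2m^2)\le cnmR^2$. ∎

We now embed $\Phi$ in high dimension so that distant queries reveal nothing. Let $U\in\mathbb R^{d\times J}$ have orthonormal columns, and let $r=\|u^*\|$. Define
$$f_1(x)=\Phi(U^\top x),\qquad f_2(x)=10\|x\|^2-40r^2,$$
$$f(x)=\max_{0\le\lambda\le1}\left\{(1-\lambda)f_1(x)+\lambda f_2(x)-\tfrac12\lambda^2r^2\right\}.$$
Then $f\ge f_1$, $f^*=f(Uu^*)=0$ and $\Delta=f(0)=\Phi(0)\le r^2/(2m^2)$.

**Lemma 10.** The function $f$ is $m^{-2}$-weakly convex and $L_0$-smooth for an absolute constant $L_0$. It satisfies $f\le cnm\|\nabla f\|^2$. For $\|x\|\ge4r$, it equals $f_2-r^2/2$.

*Proof.* Weak convexity is preserved by maxima. The maximizer $\lambda(x)$ is the projection of $(f_2-f_1)/r^2$ onto $[0,1]$, and
$$\nabla f=(1-\lambda)\nabla f_1+20\lambda x.$$
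For $\|x\|\ge4r$ we have $f_1\le\frac52(\|x\|+r)^2\le4\|x\|^2$, so $\lambda=1$. On the ball $\|x\|\le4r$ we have $\|\nabla f_2-\nabla f_1\|\le105r$, so $\lambda$ is $(105/r)$-Lipschitz there. Thus we can take $L_0=20+105^2$.

Where $\lambda=0$, the PL inequality is Lemma 9. Where $\lambda>0$, we have $f_2>f_1\ge0$, so $\|x\|>2r$. The second claim of Lemma 9 then gives
$$\langle\nabla f_1,x\rangle\ge-r\|\nabla f_1\|\ge-\tfrac12\|x\|\|\nabla f_1\|.$$
Hence
$$\|\nabla f\|^2\ge\tfrac12(1-\lambda)^2\|\nabla f_1\|^2+200\lambda^2\|x\|^2.$$
If $\lambda\le\frac12$, then $f=f_1+\lambda^2r^2/2$, and Lemma 9 gives the PL inequality. If $\lambda>\frac12$, then $f\le10\|x\|^2\le\|\nabla f\|^2$. ∎

*Proof of Theorem 4.* Let $\delta=\tau q^{J/2}/2$ and $\Phi_k(u)=\Phi(u_1,\dots,u_k,0,\dots,0)$. Suppose $k\ge m$ and $|u_i|<\delta$ for all $i\ge k$. Then $|e_i-1|<\tau/2$ for these $i$. So $p_i=0$ and $\varphi_i(e_i)=9/64$ for $i>k$, and $\Phi=\Phi_k$ near $u$.

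Draw $U$ uniformly at random, with columns $U_i$, and run the algorithm against a simulated oracle. In batch $t$, a query with $\|x\|\le4r$ is answered with $\Phi_{m+t}$ in place of $\Phi$. Any other query is answered with $f_2-r^2/2$. Regard the output as batch $K+1$.

The points of batch $t$ depend only on the algorithm's randomness and on $U_1,\dots,U_{m+t-1}$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-J$. For a point $x$ of batch $t$ and $i\ge m+t$, Markov's inequality therefore gives
$$\mathbb P\big(\|x\|\le4r,\ |\langle U_i,x\rangle|\ge\delta\big)\le\frac{16r^2}{\delta^2(d-J)}.$$
There are at most $(K+1)PJ$ such events. For large $d$, none occurs with probability at least $3/4$. In that case the simulated run coincides with the true run on $f$.

On this event, if $\|\hat x\|>4r$, then $f(\hat x)\ge\Delta$. Otherwise, using $J=2(m+K)$ and $m\le n$,
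$$f(\hat x)\ge\frac9{64m^2}\sum_{i>m+K}q^i\ge\frac9{64m^2}\cdot\frac{q^{m+K}r^2}2\ge\frac\Delta{20}e^{-K/n}.$$
By averaging, some fixed $U$ gives this bound with probability at least $3/4$.

It remains to choose the parameters. By Lemma 10, the function $(L/L_0)f$ is $L$-smooth and $(L/m^2)$-weakly convex. Its PL constant is at least $L/(c_1nm)$ for an absolute constant $c_1$. Take
$$m=\big\lceil\sqrt{L/\rho}\,\big\rceil,\qquad n=\big\lfloor L/(c_1\nu m)\big\rfloor.$$
If $\rho\ge4c_1\nu$, then $n\ge m$ and $n\ge\sqrt{L\rho}/(4c_1\nu)$. The theorem follows with $C=4c_1$. ∎

## V. An example

We give an objective on which Theorem 3 improves the bounds available from quasar-convexity and weak convexity. In polar coordinates $(r,\vartheta)$, let
$$f=\tfrac12r^2\left(1+\kappa\sin^2\alpha\right),\qquad\alpha=\vartheta+\log r,\qquad\kappa\ge5.$$
This function is $O(\kappa)$-smooth, and its valleys are logarithmic spirals.

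Consider the linear field $\xi(x_1,x_2)=(x_1+x_2,\,x_2-x_1)$. It acts as $r\partial_r-\partial_\vartheta$, so it leaves $\alpha$ constant. Hence
$$\langle\nabla f,\xi\rangle=2f\ge f+\tfrac14\|\xi\|^2.$$
Assumptions 2 and 3 hold with $\mu=\frac12$ and $\Lambda=\sqrt2$. The same constants apply to a sum of copies in any number of orthogonal planes. Theorem 3(c) gives $O(\sqrt\kappa\log(1/\epsilon))$ queries in every dimension.

On the other hand,
$$\partial_rf=r\left(1+\kappa\sin^2\alpha+\kappa\sin\alpha\cos\alpha\right)$$
is negative at points arbitrarily close to the minimizer. So $f$ is not quasar-convex for any parameter, even locally. At $\alpha=3\pi/4$ we have $\partial_r^2f=1-\kappa$, and at $\alpha=0$ we have $\|\nabla f\|^2=2f$. Thus $\rho\ge\kappa-1$ and $\nu\le1$, and the bounds based on weak convexity or the PL inequality are of order $\kappa\log(1/\epsilon)$.

## VI. Conclusion

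The heavy-ball argument for quasi-strongly convex functions uses only the one-sided Lipschitz constant of $x-x^*$. For a general guiding field, this constant determines the optimal number of batches, $\sqrt{\Lambda Q}\log(1/\epsilon)$. The bound runs from the accelerated rate at $\Lambda=1$ to the rate of gradient descent at $\Lambda=Q$. Under Assumption 3 it is also the optimal number of single queries.

We have not determined the number of single queries under Assumption 2 alone. Our results place it between $\sqrt{\Lambda Q}$ and $\Lambda^{1/3}Q^{2/3}$, times $\log(1/\epsilon)$. Closing this gap would decide whether rotation of the field makes optimization harder.
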